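\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diam}{diam}

\title{Global Optimality of Distributed Gradient Clustering\\ through Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed gradient clustering (DGC) converges to a fixed point, which can be far from optimal. In experiments it is less sensitive to initialization than centralized clustering, and it has been suggested that good initializations repair bad ones across the network. We prove that a suitable network does this on every dataset. For each $n$ and $\epsilon$ we construct a five-dimensional torus with $\mathrm{poly}(n/\epsilon)$ sites, attached to $n$ hubs, where every site holds a copy of the problem. At \emph{every} fixed point, the average excess cost on the torus is at most three times that of the \emph{best} hub, plus $\epsilon$. The factor tends to one on tori of higher dimension. No cost is ever evaluated or compared, and no noise is injected. The result covers all smooth convex radial losses, as well as decentralized gradient descent on any smooth non-convex function. With randomly initialized hubs that are frozen or heavily weighted, DGC therefore finds an $\epsilon$-globally optimal clustering, on a network whose size is polynomial in $\epsilon^{-Kd}$ and independent of the number of samples. On some datasets, a network of size independent of $K$ achieves what takes $e^{\Omega(K)}$ centralized restarts. The proof rests on a discrete inequality of Pohozaev type, applied at two scales.
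\end{abstract}

\section{Introduction}

Center-based clustering represents a dataset by $K$ centers and groups each sample with the nearest one. Given samples $y_1,\dots,y_N\in\R^d$, positive weights $w_r$ summing to one and a loss $f$, the task is to attain
\begin{equation}\label{eq:central}
\OPT=\min_{x\in\R^{Kd},\,C}H(x,C),\qquad H(x,C)=\sum_{k\in[K]}\sum_{r\in C(k)}w_rf(x(k),y_r),
\end{equation}
where $C$ ranges over the partitions of the samples into $K$ possibly empty clusters. The problem is NP-hard already for $K$-means. Iterative methods can stop at a fixed point whose cost is an arbitrarily large multiple of $\OPT$.

For samples spread over a peer-to-peer network, Armacki, Bajovi\'c, Jakoveti\'c and Kar \cite{dgc} introduced distributed gradient clustering (DGC). Each user assigns its samples to its own centers, takes a gradient step, and moves its centers toward those of its neighbours. They prove convergence to a fixed point and regard this as the most one can expect. Their experiments show something more: DGC suffers much less from a poor initialization than centralized clustering does. The effect was reported earlier for a different method in \cite{forero}, and is the subject of the empirical study \cite{init}. The explanation offered in \cite{dgc,init} is that a network has many initializations, and that consensus lets the good ones correct the bad ones.

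It is not obvious that this can work. Users never compute a cost, and the consensus term treats good and bad neighbours alike. In Example 1 below, consensus even turns two good initializations into a bad fixed point. We therefore ask: \emph{is there a network on which gradient steps and averaging alone keep the best of many initializations, whatever the data?} We show that there is, and that its size is polynomial in the number of initializations.

\textbf{Literature review}. The iterative peer-to-peer methods of \cite{forero,kar,dgc} are shown to reach stationary points or local minima. Recovery guarantees for federated clustering \cite{dennis,local} assume separated clusters. Approximation guarantees for arbitrary data come from algorithms of another kind, which build a coreset and pass it to a centralized solver \cite{balcan,cohen}.

For general non-convex objectives, decentralized gradient descent has first-order \cite{zeng} and second-order \cite{danesh} guarantees. Global guarantees have been obtained by adding a mechanism to the dynamics. Distributed annealing \cite{anneal} injects noise, while consensus-based optimization \cite{cbo} and replica exchange \cite{dong} use function values to favour the better particles. Coupling copies of an objective in order to improve local search is an old idea, found in coupled local minimizers \cite{suykens} and replicated gradient descent \cite{baldassi}. We know of no earlier theorem in which linear coupling alone makes all fixed points competitive with the best of many initializations, for every objective.

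Our main tool comes from elliptic equations. The identity of Pohozaev \cite{poho}, related to the scaling argument of Derrick \cite{derrick}, implies the following. If $\Delta u=\nabla F(u)$ on a ball of dimension at least two and $u=b$ on the boundary, then the mean of $F(u)$ is at most $F(b)$. For systems it is derived from the stress-energy tensor, see \cite{alikakos}. The picture of a lower-energy state invading a higher-energy one is familiar from travelling fronts \cite{fife,risler}. We add a construction that handles many conflicting values $b$ at once in a fixed dimension, and an inequality that holds on a lattice for objectives with discontinuous gradients.

\textbf{Contributions}. We establish the following.
\begin{itemize}
\item We construct data-independent networks on which every fixed point, exact or approximate, is on average competitive with the best of $n$ hubs (Theorem \ref{thm:fixed}). No separation or genericity is assumed.
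\item We show that DGC attains this bound from any initialization (Theorem \ref{thm:iter}). If the hubs are frozen, it fails in at most polynomially many rounds. If they are heavily weighted, it holds eventually, with all users running the same update.
\item We deduce that DGC reaches a global optimum of \eqref{eq:central} to any accuracy, however the data are divided among the users (Corollary \ref{cor:global}).
\item We give datasets on which DGC is exponentially stronger than independent restarts (Corollary \ref{cor:restart}).
\end{itemize}
The polynomials have very large degree. The results show what the DGC update can achieve in principle. They do not give a practical method, and they do not cover the ten-user rings tested in \cite{dgc,init}.

\textbf{Paper organization}. Section \ref{sec:problem} sets up the problem and Section \ref{sec:net} describes the networks. Section \ref{sec:main} states the results and Section \ref{sec:concl} lists open questions. The Appendix gives the intuition and all proofs.

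\textbf{Notation}. We write $[k]=\{1,\dots,k\}$ and represent $\Z_k$ by $[k]$. The symbol $|\cdot|$ stands for the Euclidean norm of a vector or the size of a set. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. For a function $v$ on a finite torus, $\Av v$ is its uniform average, $\|v\|=(\Av|v|^2)^{1/2}$ and $\|v\|_\infty=\max|v|$.

\section{Problem formulation}\label{sec:problem}

The samples are divided arbitrarily among $m\ge1$ users. User $i$ holds samples $y_{i,r}$ with weights $w_{i,r}$. The users form a connected graph $G=([m],E)$, whose Laplacian has largest eigenvalue $\lambda_{\max}$ and, if $m>1$, second smallest eigenvalue $\lambda_2>0$.

\begin{assumption}\label{as:loss}
The samples lie in a compact convex set $Y\subset\R^d$ with non-empty interior. The loss $f(x,y)$ depends only on $|x-y|$, and is convex and $\beta_f$-smooth in $x$.
\end{assumption}

The $K$-means, Huber, Logistic and Fair losses of \cite{dgc} satisfy Assumption \ref{as:loss}. Let $\C$ be the set of tuples $C=(C_1,\dots,C_m)$ of local partitions, so that $|\C|=K^N$. Up to a constant factor, DGC with penalty $\rho>0$ works with
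\begin{equation}\label{eq:FC}
F_C(x)=\sum_{i\in[m]}\sum_{k\in[K]}\sum_{r\in C_i(k)}w_{i,r}f(x_i(k),y_{i,r})+\frac\rho2\sum_{\{i,i'\}\in E}|x_i-x_{i'}|^2,\qquad F=\min_{C\in\C}F_C .
\end{equation}
We call $C$ \emph{optimal for $x$} if $F_C(x)=F(x)$. Assigning each sample to its nearest center gives such a $C$. Our theorems use only the following properties.

\begin{assumption}\label{as:obj}
We have $F=\min_{C\in\C}F_C$ for a finite family of functions $F_C:\R^p\to\R$. There are $\beta,R>0$ and a compact convex set $\Omega\subset\R^p$ of diameter at most $R$ such that, for each $C$:
\begin{enumerate}
\item[(a)] $F_C$ is $\beta$-smooth, and $|\nabla F_C|\le\beta R$ on $\Omega$;
\item[(b)] $x-t\nabla F_C(x)\in\Omega$ for all $x\in\Omega$ and $0\le t\le1/\beta$;
\item[(c)] $F_C$ is convex.
\end{enumerate}
We write $F^\star=\min_\Omega F$.
\end{assumption}

\begin{lemma}\label{lm:class}
Under Assumption \ref{as:loss}, the family \eqref{eq:FC} satisfies Assumption \ref{as:obj} with $\Omega=Y^{Km}$, $\beta=\beta_f+\rho\lambda_{\max}$ and $R=\sqrt{Km}\,\diam Y$.
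\end{lemma}

\begin{remark}
Theorem \ref{thm:fixed} needs only part (a). Any smooth function, convex or not, satisfies (a) on a compact convex set, with $|\C|=1$ and $\beta$ large enough.
\end{remark}

We now couple many copies of the problem. A \emph{network of sites} is a finite set with masses $\mu_s>0$ and symmetric link weights $\nu_{ss'}\ge0$. Site $s$ has a state $u_s\in\R^p$ and an index $C_s\in\C$. The objective of the network is
\begin{equation}\label{eq:J}
\J\big(u,(C_s)\big)=\sum_s\mu_sF_{C_s}(u_s)+\frac12\sum_{\{s,s'\}}\nu_{ss'}|u_s-u_{s'}|^2 .
\end{equation}
In one round of DGC, each site chooses an optimal $C_s$ for $u_s$. The sites then perform $B\ge1$ simultaneous updates
\begin{equation}\label{eq:update}
u_s\leftarrow u_s-\alpha\Big(\mu_s\nabla F_{C_s}(u_s)+\sum_{s'}\nu_{ss'}(u_s-u_{s'})\Big).
\end{equation}
A \emph{frozen} site skips \eqref{eq:update}. The step-size $\alpha>0$ is \emph{admissible} if $\alpha(\beta\mu_s+2\sum_{s'}\nu_{ss'})\le1$ at every site that is not frozen.

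\begin{remark}
For the family \eqref{eq:FC}, this is the algorithm of \cite{dgc} on a weighted graph with vertices $(s,i)$. If $m=1$, the sites can be read as users with the same data, an idealization of the homogeneous setup of \cite{dgc}. In general, user $i$ can host all the vertices $(s,i)$. Then no sample leaves its owner, and only centers travel along the edges of $G$.
\end{remark}

\noindent\textbf{Example 1}. \emph{Consensus can destroy good initializations.} Take $m=1$, $K=2$, $f(x,y)=\frac12|x-y|^2$ and the four equally weighted samples $(\pm1,\pm\tau)$, where $0<\tau<1$. Start one site at the centers $\pm(1,\tau)$ and another at $\pm(-1,\tau)$. Alone, each would converge to a clustering of cost $\tau^2/2$. Give both mass one, link them with weight $\nu>\tau^{-2}$, and use $B=1$ and $\alpha=1/(1+2\nu)$. By symmetry the states keep the form $\pm(z_1,z_2)$ and $\pm(-z_1,z_2)$. One round gives $z_1=\alpha$ and $z_2=\tau(1-\alpha/2)$. Now $z_1<\tau z_2$, so both sites separate the upper samples from the lower ones. From then on $z_1$ decreases to $0$ and $z_2$ increases to $\tau$. The limiting cost is $1/2$.

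\section{Proposed family of networks}\label{sec:net}

Fix integers $n\ge1$, $D\ge3$ and $q\ge\max\{n,D\}$, and set
\begin{equation}\label{eq:param}
\kappa=q,\qquad \ell=q^{17},\qquad L=q^{21},\qquad W=q^{26},\qquad M=q^{30},\qquad \sigma=q^{33}.
\end{equation}
The network $\mathcal T(n,D,q)$ consists of a torus and $n$ further sites, called \emph{hubs}.

\textbf{Torus}. Let $\T=\Z_M^2\times\Z_L^D$. Every site of $\T$ has mass one, and nearest neighbours are linked with weight $\beta\sigma$. We call directions $1,2$ \emph{long} and directions $3,\dots,D+2$ \emph{short}.

\textbf{Bands}. For $j\in[n]$ let $I_j=\{(j-1)W+1,\dots,jW\}$. A site $s\in\T$ is assigned the hub $j(s)=j$ if $s_1\in I_j$. It is also assigned $j(s)=j$ if $s_1\notin[nW]$ and $s_2\in I_j$. The remaining sites have no hub.

\textbf{Gates}. Let $\chi_0(s)$ be the number of short directions $a$ with $s_a\in[\ell]$. Put $\chi(s)=\chi_0(s)$ if $s$ has a hub, and $\chi(s)=0$ otherwise. A site with a hub is linked to it with weight $\beta\kappa\chi(s)$.

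The torus has $q^{60+21D}$ sites, and the fraction of them adjacent to a hub tends to zero as $q$ grows. The objective enters only through the common factor $\beta$ in the link weights. We denote the state of hub $j$ by $b_j$. The masses of the hubs play no role until Section \ref{sub:iter}.

\section{Main results}\label{sec:main}

Section \ref{sub:setup} defines the states we study and Section \ref{sub:fixed} bounds their cost. Section \ref{sub:iter} turns to the iterates, and Section \ref{sub:global} gives the consequences for clustering. The proofs are in Appendix \ref{app:proofs}.

\subsection{Setting up the analysis}\label{sub:setup}

\begin{definition}\label{def:bal}
Let $u:\T\to\Omega$ and $b_1,\dots,b_n\in\Omega$. The state $(u,b)$ is \emph{balanced} if there are $C_s$, optimal for $u_s$, such that the residuals
\begin{equation}\label{eq:res}
r_s=\nabla F_{C_s}(u_s)+\beta\sigma\sum_{s'\sim s}(u_s-u_{s'})+\beta\kappa\chi(s)(u_s-b_{j(s)}),\qquad s\in\T,
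\end{equation}
satisfy $\|r\|\le\beta R\,q^{-15}$. Here $s'\sim s$ ranges over the neighbours in $\T$, and the last term is zero if $s$ has no hub.
\end{definition}

\begin{remark}
A fixed point in the sense of \cite{dgc} has optimal partitions and $\nabla_u\J=0$. Hence every fixed point with states in $\Omega$ is balanced, whether it is stable or not. So is every such fixed point of an inexact method whose gradient errors are at most $\beta Rq^{-15}$. No equation is imposed at the hubs.
\end{remark}

\subsection{Fixed point analysis}\label{sub:fixed}

\begin{theorem}\label{thm:fixed}
Let Assumption \ref{as:obj}(a) hold. Every balanced state of $\mathcal T(n,D,q)$ satisfies
\[
\Av F(u)-F^\star\le\frac{D}{D-2}\Big(\min_{j\in[n]}F(b_j)-F^\star\Big)+\frac{70\,\beta R^2}{q}.
\]
\end{theorem}

If one hub is nearly optimal, the network thus has no spurious fixed points, whatever the other $n-1$ hubs hold. For $D=3$, an additive error $\epsilon\beta R^2$ requires $\mathrm{poly}(n/\epsilon)$ sites. Since $F-F^\star\le\beta R^2$ on $\Omega$, the choice $D=2+\lceil2/\epsilon\rceil$ and $q=\max\{n,\lceil70/\epsilon\rceil\}$, for $\epsilon\in(0,1)$, gives
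\[
\Av F(u)\le\min_{j\in[n]}F(b_j)+2\epsilon\beta R^2
\]
with $(n/\epsilon)^{O(1/\epsilon)}$ sites.

\begin{remark}
A bound valid at all fixed points has to refer to the hubs. Indeed, placing every site of any network at the same poor local minimum gives a fixed point. Note also that different sites may hold different good solutions, for example relabellings of one another. A single solution is obtained by reading a uniformly random site, which meets the bound in expectation.
\end{remark}

\subsection{Guarantees for the iterates}\label{sub:iter}

By Example 1, a hub must be protected from losing a good initialization. It is enough to freeze it or to give it a large mass. Let $(u^t,b^t)$ be the state after $t$ rounds, and consider the inequality
\begin{equation}\label{eq:iter}
\Av F(u^t)-F^\star\le\frac{D}{D-2}\Big(\min_{j\in[n]}F(b_j^{t_0})-F^\star\Big)+\frac{75\,\beta R^2}{q}.
\end{equation}

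\begin{theorem}\label{thm:iter}
Let Assumption \ref{as:obj}(a),(b) hold. Run DGC on $\mathcal T(n,D,q)$ with any $B\ge1$, from any initial states in $\Omega$.
\begin{enumerate}
\item[(i)] Suppose the hubs are frozen and $\alpha=1/(7\beta q^{34})$. Then \eqref{eq:iter} holds with $t_0=0$ for all but at most $14q^{98}$ values of $t$.
\item[(ii)] Suppose Assumption \ref{as:obj}(c) also holds, no site is frozen, each hub has mass at least $4q^3|\C||\T|$, and $\alpha$ is admissible. Then for every $t_0$, \eqref{eq:iter} holds for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

\begin{remark}
In part (i) the hubs may hold the outputs of $n$ independent runs of any method. In part (ii) they run DGC like every other site, and the torus competes with the best value that any hub ever reaches. Part (ii) is asymptotic. For clustering, its hub mass contains the factor $K^N$, and admissible step-sizes are correspondingly small.
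\end{remark}

\subsection{Global optimality and restarts}\label{sub:global}

We return to \eqref{eq:FC}. Let $\bar x_s^t\in\R^{Kd}$ be the mean of the $m$ users' centers at site $s$ after $t$ rounds. Let $C_s^t$ be the partition of the full data formed by their nearest-center assignments.

\begin{corollary}\label{cor:global}
Let Assumption \ref{as:loss} hold, in units where $\beta_f=\diam Y=1$, and let $\epsilon,\delta\in(0,1)$. Take $\rho=1/(\epsilon\lambda_2)$ if $m>1$, take $\beta,R$ from Lemma \ref{lm:class}, and set
\[
D=3,\qquad n=\big\lceil\epsilon^{-Kd/2}\ln(1/\delta)\big\rceil,\qquad q=\max\big\{n,\lceil75\beta R^2/\epsilon\rceil\big\}.
\]
For each hub, independently draw $K$ uniform points of $Y$ and use them as the initial centers of its $m$ users. Initialize the torus arbitrarily in $\Omega$. With probability at least $1-\delta$,
\[
\frac1{|\T|}\sum_{s\in\T}H(\bar x_s^t,C_s^t)\le\OPT+4\epsilon
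\]
for all but $14q^{98}$ values of $t$ in the setting of Theorem \ref{thm:iter}(i), and for all large $t$ in the setting of Theorem \ref{thm:iter}(ii).
\end{corollary}

\begin{remark}
The number of sites is polynomial in $\epsilon^{-Kd}$, $K$, $m$, $\lambda_{\max}/\lambda_2$ and $\ln(1/\delta)$, and does not depend on $N$. An exponential dependence on the dimension is unavoidable for first-order methods on general smooth functions \cite{ny}.
\end{remark}

\begin{remark}
Suppose $\min_xH(x,C)\ge\OPT+\Gamma$ for every non-optimal partition $C$. By Markov's inequality, all but a $4\epsilon/\Gamma$ fraction of the torus then holds an \emph{exactly} optimal partition of the full data.
\end{remark}

The network can also do much better than its best hub, because different hubs can supply different parts of the solution. Let $K$ be even and $m=1$, and use the $K$-means loss. The dataset consists of $K/2$ copies of the four points of Example 1, translated by $(10h,0)$ for $h\in[K/2]$, with uniform weights. In the \emph{blockwise initialization}, centers $2h-1$ and $2h$ are a uniformly random ordered pair of distinct points of copy $h$, independently over $h$.

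\begin{corollary}\label{cor:restart}
For every $\epsilon>0$ there are $\tau$, $n$, $q$ and a hub mass, all independent of $K$, with the following properties.
\begin{enumerate}
\item[(i)] Run centralized gradient clustering, that is, DGC on a single site of mass one, with $\alpha\le K/2$ from the blockwise initialization. The probability that its cost ever falls below $1/12$ is at most $e^{-K/36}$.
\item[(ii)] Run DGC on $\mathcal T(n,3,q)$ with $\beta=2/K$, an admissible step-size and no frozen site, from independent blockwise initializations. Then $\limsup_{t}\Av F(u^t)$ has expectation at most $\epsilon$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:concl}

We showed that the choice of network can turn the DGC update into a global optimization method. On a torus of polynomial size, one good hub rules out all poor fixed points, although no user can tell which hub is good. Three questions remain. The first is the smallest size of a network with this property. The second is whether the hubs can be dispensed with, so that independent initializations suffice on a plain torus. The third is whether combining parts of several initializations, as in Corollary \ref{cor:restart}, can give a constant-factor approximation on all datasets with a network of size polynomial in $K$.

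\appendix

\section{Network intuition}

This section is informal and is not used in the proofs.

\paragraph{One hub.} On a long ring, a fixed point resembles a solution of $\sigma u''=\nabla F(u)$. Such a solution conserves the \emph{pressure} $T-F(u)$, where $T=\frac\sigma2|u'|^2$. This is how costs at distant sites are compared without being computed. If $u$ rests at $b$ somewhere, then $F(u)-T=F(b)$ everywhere. That still allows a high cost wherever neighbours disagree. With two directions one obtains
\[
\Av(F+T_2-T_1)\le F(b),\qquad \Av(F+T_1-T_2)\le F(b),
\]
and the disagreement terms cancel in the sum.

\paragraph{Many hubs.} A hub that holds an entire cross-section in place absorbs pressure, so it would block the effect of the other hubs. Giving each hub its own directions avoids this, but needs exponentially many sites. Our gates instead run parallel to the long directions and occupy a tiny part of each cross-section. Pressure in the long directions passes a bad hub almost unchanged. In the short directions, the gates of a good hub enclose the sites of its band, and force their energy to be low. The long directions then carry this bound to the rest of the torus.

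\section{Missing proofs}\label{app:proofs}

\subsection{Proof from Section \ref{sec:problem}}

\begin{proof}[Proof of Lemma \ref{lm:class}]
The argument follows \cite{dgc}. Convexity and $\beta$-smoothness are immediate from \eqref{eq:FC}, since the weights sum to one. A differentiable convex radial loss is minimized at $x=y$ and is non-decreasing in $|x-y|$. Hence $\nabla_xf(x,y)=\gamma(x-y)$ for some $\gamma=\gamma(x,y)\in[0,\beta_f]$. Every degree in $G$ is at most $\lambda_{\max}$. For $t\le1/\beta$, block $(i,k)$ of $x-t\nabla F_C(x)$ is therefore a convex combination of $x_i(k)$, samples, and neighbours' centers. This proves (b). Taking $t=1/\beta$ in (b) gives $|\nabla F_C|\le\beta R$ on $\Omega$.
\end{proof}

\subsection{Proofs from Section \ref{sub:fixed}}

Replacing $F_C(x)$ by $(F_C(Rx)-F^\star)/(\beta R^2)$, we assume here and in Appendix \ref{app:iter} that $\beta=R=1$ and $F^\star=0$. On $\Omega$, the function $F$ is then $1$-Lipschitz and $0\le F\le1$. Note that $q\ge3$ and $\ell/L=W/M=q^{-4}$.

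Fix a balanced state and put $g_s=\nabla F_{C_s}(u_s)$. Then $|g_s|\le1$. Since $F\le F_{C_s}$ with equality at $u_s$,
\begin{equation}\label{eq:semi}
F(x)\le F(u_s)+\langle g_s,x-u_s\rangle+\tfrac12|x-u_s|^2\qquad\text{for all }x .
\end{equation}
For a function $v$ on $\T$ and a direction $a$ with unit vector $e_a$, let
\[
v^{\pm a}(s)=v(s\pm e_a),\qquad \delta_av=v^{+a}-v,\qquad \Delta_av=v^{+a}-2v+v^{-a},\qquad\Delta=\sum_a\Delta_a .
\]
With $z_s=\kappa\chi(s)(u_s-b_{j(s)})$, Definition \ref{def:bal} reads
\begin{equation}\label{eq:el}
r=g+z-\sigma\Delta u,\qquad\|r\|\le q^{-15}.
\end{equation}
Let $\pi_s(x)=\frac\kappa2\chi(s)|x-b_{j(s)}|^2$, which is zero if $s$ has no hub, and let $\pi(s)=\pi_s(u_s)$. Define
\[
T_a=\frac\sigma2|\delta_au|^2,\qquad \E=F(u)+\pi+\sum_cT_c,\qquad \Pi_a=T_a+T_a^{-a}-\E .
\]
Thus $\E$ is the energy density, all of whose terms are non-negative, and $\Pi_a\ge-\E$ is the pressure in direction $a$. The change in the hub links from one site to the next is measured by
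\[
\Theta_a(s)=\pi_{s+e_a}(u_{s+e_a})-\pi_s(u_{s+e_a}).
\]

The first lemma shows that balanced states vary slowly.

\begin{lemma}\label{lm:apriori}
We have $\sigma\sum_c\|\delta_cu\|^2\le3$ and $\sigma^2\sum_{a,c}\|\delta_a\delta_cu\|^2\le9$.
\end{lemma}

\begin{proof}
Under the uniform measure, $\chi_0$ is a sum of $D\le q$ independent indicators of mean $q^{-4}$. So $\|\chi\|^2\le q^{-3}+q^{-6}$ and $\|z\|\le\kappa\|\chi\|\le1$. By \eqref{eq:el}, $\|\sigma\Delta u\|\le3$. Summation by parts gives
\[
\sigma\sum_c\|\delta_cu\|^2=\Av\langle-\sigma\Delta u,u-b_1\rangle\le3,\qquad \sum_{a,c}\|\delta_a\delta_cu\|^2=\|\Delta u\|^2\le\frac9{\sigma^2}.\qedhere
\]
\end{proof}

The next lemma is the Pohozaev-type inequality. It bounds an average over the torus by the energy of any single cross-section.

\begin{lemma}\label{lm:poho}
Let $a$ be a direction with side length $N_a\in\{L,M\}$, and let $\psi:\T\to[0,\infty)$ be independent of $s_a$. For a function $v$, let $[v]_t$ be the average of $\psi v$ over the cross-section $\{s_a=t\}$. For $t_0,t\in\Z_{N_a}$, let $A(t_0,t)=\{t_0,\dots,t-1\}$ be the cyclic arc, which is empty if $t=t_0$. Then, for every $t_0$,
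\begin{multline}\label{eq:poho}
\Av\big(\psi(\E-2T_a)\big)\le[\E]_{t_0}+\frac1{N_a}\sum_t\sum_{t'\in A(t_0,t)}[\Theta_a]_{t'}\\
+N_a\Big(4q^{-31}\|\psi\|_\infty+\frac32\sum_{c\ne a}\|\delta_c\psi\|_\infty\Big).
\end{multline}
\end{lemma}

\begin{proof}
Fix $t$, and put $\xi=\psi\,\mathbf 1\{s_a\in A(t_0,t)\}$ and $v=\delta_au$. We take the inner product of \eqref{eq:el} with $\xi v$ and average. By \eqref{eq:semi} and by expanding squares, at every site
\begin{align*}
\langle g,v\rangle&\ge\delta_a\big(F(u)\big)-\tfrac12|v|^2,\\
\langle z,v\rangle&=\delta_a\pi-\Theta_a-\tfrac\kappa2\chi|v|^2,\\
-\sigma\langle\Delta_au,v\rangle&=-\delta_a\big(T_a^{-a}\big)-\tfrac\sigma2|\Delta_au|^2 .
\end{align*}
For $c\ne a$ we sum by parts, using $\delta_c(\xi v)=\xi\,\delta_a\delta_cu+(\delta_c\xi)v^{+c}$. This gives
\begin{align*}
-\sigma\Av\big(\xi\langle\Delta_cu,v\rangle\big)
&=\sigma\Av\big(\xi\langle\delta_cu,\delta_a\delta_cu\rangle\big)+\sigma\Av\big((\delta_c\xi)\langle\delta_cu,v^{+c}\rangle\big)\\
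&\ge\Av\Big(\xi\big(\delta_aT_c-\tfrac\sigma2|\delta_a\delta_cu|^2\big)\Big)-\tfrac32\|\delta_c\psi\|_\infty .
\end{align*}
The last step uses $|\delta_c\xi|\le|\delta_c\psi|$ and $\sigma\|\delta_cu\|\|\delta_au\|\le3/2$, which follows from Lemma \ref{lm:apriori}.

We add these relations. Since $F(u)+\pi+\sum_{c\ne a}T_c-T_a^{-a}=-\Pi_a$ and $\|\Delta_au\|=\|\delta_a\delta_au\|$, we obtain
\begin{equation}\label{eq:virial}
-\Av(\xi\,\delta_a\Pi_a)\le\Av(\xi\Theta_a)+\epsilon_0\|\psi\|_\infty+\frac32\sum_{c\ne a}\|\delta_c\psi\|_\infty ,
\end{equation}
where, by Lemma \ref{lm:apriori} and $\kappa\chi\le q^2$,
\begin{align*}
\epsilon_0&=\frac{1+q^2}2\|v\|^2+\frac\sigma2\sum_c\|\delta_a\delta_cu\|^2+\|r\|\|v\|\\
&\le\frac{3(1+q^2)+9}{2\sigma}+q^{-15}\sqrt{3/\sigma}\le4q^{-31}.
\end{align*}
The left side of \eqref{eq:virial} telescopes to $([\Pi_a]_{t_0}-[\Pi_a]_t)/N_a$, and $\Av(\xi\Theta_a)=N_a^{-1}\sum_{t'\in A(t_0,t)}[\Theta_a]_{t'}$. Multiply by $N_a$, use $[\Pi_a]_{t_0}\ge-[\E]_{t_0}$, and average over $t$. As $\psi$ is independent of $s_a$, the average of $-[\Pi_a]_t$ equals $\Av(\psi(\E-2T_a))$. This proves \eqref{eq:poho}.
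\end{proof}

We localize with parabolic weights. For $k\le N'-2$, the \emph{bump} on $[k]\subset\Z_{N'}$ is the function $\omega$ of mean one that is proportional to $t(k+1-t)$ on $[k]$ and zero elsewhere. The unnormalized parabola has sum $k(k+1)(k+2)/6$, maximum at most $(k+1)^2/4$, and increments at most $k$ in absolute value. Its second difference is positive only at $0$ and $k+1$, where it equals $k$. Hence
\begin{equation}\label{eq:bump}
\|\omega\|_\infty\le\frac{3N'}{2k},\qquad\|\delta\omega\|_\infty\le\frac{6N'}{k^2},\qquad\Av\max\{\Delta\omega,0\}\le\frac{12}{k^2}.
\end{equation}
Bumps on other intervals are translates of this one.

For the next two lemmas, fix a hub $j$ and a long direction $a_0\in\{1,2\}$. Write $b=b_j$, and let $\psi$ be the bump on $I_j$ in the variable $s_{a_0}$. By \eqref{eq:bump},
\begin{equation}\label{eq:psi}
\|\psi\|_\infty\le\tfrac32q^4,\qquad\|\delta_{a_0}\psi\|_\infty\le6q^{-22},\qquad\delta_c\psi=0\ \text{ for }c\ne a_0 .
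\end{equation}
We first bound the energy inside a gate.

\begin{lemma}\label{lm:gate}
Let $a$ be a short direction and let $\omega$ be the bump on $[\ell]$ in the variable $s_a$. Then $\Av(\psi\omega\E)\le F(b)+11/q$.
\end{lemma}

\begin{proof}
Put $\xi=\psi\omega$, which has mean one. We take the inner product of \eqref{eq:el} with $\xi(u-b)$ and average.

For the Laplacian term, use the identity
\[
\tfrac12\Delta_c|u-b|^2=\langle\Delta_cu,u-b\rangle+\tfrac12|\delta_cu|^2+\tfrac12|(\delta_cu)^{-c}|^2 .
\]
It gives $-\sigma\langle\Delta_cu,u-b\rangle\ge T_c-\frac\sigma2\Delta_c|u-b|^2$. Move $\Delta_c$ onto $\xi$, which depends only on $s_a$ and $s_{a_0}$. By $|u-b|\le1$ and \eqref{eq:bump},
\begin{equation}\label{eq:g1}
-\sigma\Av\big(\xi\langle\Delta u,u-b\rangle\big)\ge\Av\Big(\xi\sum_cT_c\Big)-\frac{6\sigma}{\ell^2}-\frac{6\sigma}{W^2}.
\end{equation}
The two error terms equal $6/q$ and $6q^{-19}$.

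Every site in the support of $\xi$ has a hub and has $\chi\ge1$. Suppose first that $j(s)=j$, and let $\theta=|u_s-b|$. Then $\langle g,u-b\rangle\ge-\theta\ge F(u)-F(b)-2\theta$ and $\langle z,u-b\rangle=\kappa\chi\theta^2\ge\pi+\frac\kappa2\theta^2$. Since $\frac\kappa2\theta^2-2\theta\ge-2/\kappa$,
\[
\langle g+z,u-b\rangle\ge F(u)+\pi-F(b)-2/q .
\]
If $j(s)\ne j$, we use $0\le F\le1$ and $\pi\le q^2/2$ to get
\[
\langle g+z,u-b\rangle\ge-1-q^2\ge F(u)+\pi-F(b)-2q^2 .
\]
The second case occurs only when $a_0=2$ and $s_1\in[nW]$. Then $\xi$ is independent of $s_1$, so these sites have $\xi$-mass at most $nW/M\le q^{-3}$. Therefore
\begin{equation}\label{eq:g2}
\Av\big(\xi\langle g+z,u-b\rangle\big)\ge\Av\big(\xi(F(u)+\pi)\big)-F(b)-4/q .
\end{equation}
The left sides of \eqref{eq:g1} and \eqref{eq:g2} add up to $\Av(\xi\langle r,u-b\rangle)\le\|\xi\|_\infty\|r\|\le\frac94q^{-7}$. The claim follows, since $6q^{-19}+\frac94q^{-7}\le1/q$.
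\end{proof}

Applying Lemma \ref{lm:poho} in the short directions extends the bound from the gates to the band.

\begin{lemma}\label{lm:band}
We have $\Av(\psi\E)\le\frac D{D-2}F(b)+63/q$.
\end{lemma}

\begin{proof}
Fix a short direction $a$ and use the notation of Lemma \ref{lm:poho}. The number $\Av(\psi\omega\E)$ is a convex combination of $[\E]_t$ over $t\in[\ell]$. By Lemma \ref{lm:gate}, some $t_0\in[\ell]$ has $[\E]_{t_0}\le F(b)+11/q$.

Along direction $a$ the hub does not change, and $\chi$ can increase only in the step from $s_a=L$ to $s_a=1$, by one. So $[\Theta_a]_{t'}\le0$ for $t'\ne L$, and $[\Theta_a]_L\le\kappa/2$. The arc $A(t_0,t)$ contains $L$ only if $1\le t<t_0$. The second term on the right of \eqref{eq:poho} is thus at most $\kappa\ell/(2L)=q^{-3}/2$. By \eqref{eq:psi}, the third term is at most $6q^{-6}+9/q$. Hence
\[
\Av\big(\psi(\E-2T_a)\big)\le F(b)+21/q .
\]
Average this over the $D$ short directions. Since $\sum_{a\ge3}T_a\le\E$, we get $(1-2/D)\Av(\psi\E)\le F(b)+21/q$. It remains to note that $D/(D-2)\le3$.
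\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $j$ minimize $F(b_j)$, and fix $a_0\in\{1,2\}$. By Lemma \ref{lm:band}, there is $t_0\in I_j$ such that the unweighted average of $\E$ over $\{s_{a_0}=t_0\}$ is at most $\frac D{D-2}F(b_j)+63/q$.

Apply Lemma \ref{lm:poho} in direction $a_0$, now with the constant weight $1$. The function $\Theta_{a_0}$ vanishes unless $s_{a_0}\in\{W,2W,\dots,nW,M\}$. On each of these $n+1$ cross-sections it is at most $\kappa\chi_0/2$, whose average is $\kappa Dq^{-4}/2\le q^{-2}/2$. So the second term on the right of \eqref{eq:poho} is at most $(n+1)q^{-2}/2\le1/q$. The third term equals $4Mq^{-31}=4/q$. Therefore
\[
\Av(\E-2T_{a_0})\le\frac D{D-2}F(b_j)+\frac{68}q,\qquad a_0=1,2 .
\]
The mean of the two left sides is $\Av(\E-T_1-T_2)\ge\Av F(u)$, which proves the theorem.
\end{proof}

\subsection{Proofs from Section \ref{sub:iter}}\label{app:iter}

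\begin{lemma}\label{lm:descent}
With an admissible step-size, states that start in $\Omega$ stay in $\Omega$. Reassignment does not increase $\J$. Each update \eqref{eq:update} decreases $\J$ by at least $\frac\alpha2\sum_s|\nabla_{u_s}\J|^2$, where the sum is over the sites that are not frozen.
\end{lemma}

\begin{proof}
Let $d_s=\sum_{s'}\nu_{ss'}$ and $t=\alpha\mu_s/(1-\alpha d_s)\le1$. The updated state is
\[
(1-\alpha d_s)\big(u_s-t\nabla F_{C_s}(u_s)\big)+\alpha\sum_{s'}\nu_{ss'}u_{s'},
\]
which lies in $\Omega$ by Assumption \ref{as:obj}(b) and convexity. Reassignment minimizes $\J$ over $(C_s)$. For fixed $(C_s)$ and any displacement $v$,
\[
\J(u+v)\le\J(u)+\langle\nabla\J(u),v\rangle+\frac12\sum_s(\mu_s+2d_s)|v_s|^2 .
\]
Take $v_s=0$ at frozen sites and $v_s=-\alpha\nabla_{u_s}\J$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iter}]
At the first update of a round the $C_s$ are optimal, so $\nabla_{u_s}\J$ equals the residual \eqref{eq:res} for $s\in\T$.

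(i) The step-size is admissible, because $1+4(D+2)\sigma+2\kappa D\le7q^{34}$. Drop from $\J$ the constant terms $\mu_jF(b_j)$ and divide by $|\T|$. The result lies between $0$ and $1+\kappa D/2+(D+2)\sigma/2\le q^{34}$. By Lemma \ref{lm:descent} it never increases, and a round that starts from an unbalanced state lowers it by at least $\frac\alpha2q^{-30}=q^{-64}/14$. So there are at most $14q^{98}$ such rounds. Theorem \ref{thm:fixed} applies at the start of all the others.

(ii) Since $\J\ge0$, Lemma \ref{lm:descent} shows that the residuals tend to zero. Hence $(u^t,b^t)$ is balanced for all large $t$. By Theorem \ref{thm:fixed} and $D/(D-2)\le3$, it suffices to prove
\begin{equation}\label{eq:hub}
F(b_j^t)\le F(b_j^{t_0})+1/q\qquad\text{for all }t\ge t_0\text{ and }j\in[n].
\end{equation}
The links of a hub have total weight at most $q^2|\T|$. If the hub has mass $\mu$ and current index $C$, its update therefore has the form
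\[
b^+=b-\gamma(g+\zeta),\qquad g=\nabla F_C(b),\qquad\gamma=\alpha\mu\le1,\qquad|\zeta|\le\eta:=\frac1{4q|\C|}.
\]
By smoothness and $\gamma^2\le\gamma$,
\[
F_C(b^+)\le F_C(b)-\gamma\langle g,g+\zeta\rangle+\frac\gamma2|g+\zeta|^2=F_C(b)-\frac\gamma2|g|^2+\frac\gamma2|\zeta|^2 .
\]
So $F_C$ can increase only if $|g|<\eta$. Let $F_C^\star=\min_\Omega F_C$. In that case convexity gives $F_C(b)\le F_C^\star+\eta$, and hence $F_C(b^+)\le F_C^\star+2\eta$.

The intervals $[F_C^\star,F_C^\star+2\eta]$, $C\in\C$, have total length at most $1/(2q)$. Choose a level $\lambda\in[F(b_j^{t_0}),F(b_j^{t_0})+1/q]$ outside all of them. At the first reassignment after round $t_0$, the hub has $F_C(b)\le\lambda$. Later reassignments preserve this inequality, and so do updates that do not increase $F_C$. If an update increases $F_C$, then $F_C^\star\le F_C(b)\le\lambda$, so the choice of $\lambda$ gives $F_C(b^+)\le F_C^\star+2\eta<\lambda$. This proves \eqref{eq:hub}.
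\end{proof}

\subsection{Proofs from Section \ref{sub:global}}

\begin{proof}[Proof of Corollary \ref{cor:global}]
We first compare $F$ with $H$. Let $x\in\Omega$ have mean $\bar x$ over the users, and put $\theta^2=\sum_i|x_i-\bar x|^2$. On $Y\times Y$ the loss is $1$-Lipschitz in its first argument, and the weights sum to one. For $m>1$ this gives
\begin{equation}\label{eq:FH}
F_C(x)\ge H(\bar x,C)-\theta+\frac{\rho\lambda_2}2\theta^2\ge H(\bar x,C)-\frac\epsilon2 .
\end{equation}
For $m=1$ we have $F_C=H(\cdot,C)$, so the outer inequality holds as well. In particular $F^\star\ge\OPT-\epsilon/2$.

Projecting centers onto $Y$ does not increase their distances to the samples. So \eqref{eq:central} has a minimizer $(x^\star,C^\star)$ with $x^\star\in Y^K$, and $\nabla_xH(x^\star,C^\star)=0$. With probability $\epsilon^{Kd/2}$, a given hub draws center $k$ from $x^\star(k)+\sqrt\epsilon\,(Y-x^\star(k))$ for every $k$. Each center is then within $\sqrt\epsilon$ of $x^\star(k)$. The penalty in \eqref{eq:FC} vanishes at the hub's initial state, so smoothness gives $F(b_j^0)\le\OPT+\epsilon/2$. By the choice of $n$, this holds for some $j$ with probability at least $1-\delta$.

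On this event, \eqref{eq:iter} with $D=3$ and $t_0=0$ yields
\[
\Av F(u^t)\le3F(b_j^0)-2F^\star+\epsilon\le\OPT+\tfrac72\epsilon .
\]
Applying \eqref{eq:FH} at each site completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:restart}]
Let $Y_h$ be the rectangle spanned by copy $h$. These rectangles have diameter less than $3$ and are at distance at least $8$ from one another. While centers $2h-1$ and $2h$ lie in $Y_h$ for every $h$, each sample is assigned to a center of its own copy. The cost is then the mean of the $2$-means costs $F_h$ of the copies, and the algorithm splits into $K/2$ separate runs with objectives $\frac2KF_h$. Each of these satisfies Assumption \ref{as:obj} with $\Omega=Y_h^2$, $\beta=2/K$, $R=4$ and $|\C|=16$. By Lemma \ref{lm:descent} and induction, the centers stay in their rectangles, so the splitting holds at all times.

(i) With probability $1/3$, the two initial centers of a copy have the same first coordinate. Up to translation, they then keep the form $(z,\tau),(z,-\tau)$ forever, so $F_h=(1+z^2)/2\ge1/2$. A total cost below $1/12$ requires that this happen in fewer than a sixth of the $K/2$ copies. By Hoeffding's inequality, that has probability at most $e^{-K/36}$.

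(ii) The initial value of $F_h$ is $\tau^2$ with probability $2/3$, and $1$ otherwise. Its minimum over the $n$ hubs thus has expectation at most $\tau^2+3^{-n}$. Give the hubs mass $64q^3|\T|$ and apply Theorem \ref{thm:iter}(ii) to each copy. Since $F_h\ge0$,
\[
\limsup_t\Av F_h(u^t)\le3\min_jF_h(b_j^0)+1200/q .
\]
Averaging over $h$ and taking expectations gives the bound $3\tau^2+3^{1-n}+1200/q$. This is at most $\epsilon$ for suitable $\tau$, $n$ and $q$ that depend only on $\epsilon$.
\end{proof}

\end{document}
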